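\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\newcommand\Pro{\mathbb{P}}
\newcommand\G{\mathbb{G}}
\newcommand\X{\mathbf{X}}
\newcommand\one{\mathbf{1}}
\newcommand\Rb{\overline{R}}
\newcommand\Et{\widetilde{\E}}
\newcommand\calE{\mathcal{E}}
\newcommand\calK{\mathcal{K}}
\newcommand\veps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\br}{br}
\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Reconstruction for BINAR processes]
{The reconstruction threshold for bifurcating integer-valued autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the distant generations of a bifurcating integer-valued autoregressive process retain information on the ancestor. For offspring means $a$ and $b$, a linear statistic detects the ancestor when $a^2+b^2>1$. For binomial thinning and Poisson marginals of mean $\lambda$, we prove that this Kesten--Stigum bound is the exact threshold if and only if $\lambda\geq1/2$. We also obtain the critical decay rates, the extension to arbitrary trees, and the threshold for general offspring laws under large immigration. The main tool is a spectral representation of a Fisher information operator.
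\end{abstract}

\maketitle

\section{Introduction}

A bifurcating integer-valued autoregressive (BINAR) process describes a count, typically the number of parasites in a cell, along a binary genealogy. The model is due to Blandin \cite{Blandin}. It places the thinning mechanism of Al-Osh and Alzaid \cite{AA} and McKenzie \cite{McK} on the cell lineages of Cowan and Staudte \cite{CS}. Cell $n$ has daughters $2n$ and $2n+1$, and
\begin{equation}\label{model}
\begin{cases}
X_{2n}&=a\circ X_n+\veps_{2n},\\
X_{2n+1}&=b\circ X_n+\veps_{2n+1}.
\end{cases}
\end{equation}
The thinned terms are inherited, and the immigration $(\veps_n)$ comes from the environment.

The model is meant to tell these two effects apart. Its parameters are estimated in \cite{Blandin} through a law of large numbers in the manner of Guyon \cite{Guyon}, whose limit does not depend on $X_1$. This does not say whether the environment ever erases what was inherited from the ancestor. It does if $a+b\leq1$, since the progeny of the ancestor's parasites dies out. It does not if $a^2+b^2>1$, by the argument of Kesten and Stigum \cite{KS}. In between, this progeny may live forever, hidden among the immigrants.

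We show that the answer in this region depends on the size of the counts. Take the basic model, in which the thinning is binomial and each $X_n$ is Poisson with mean $\lambda$. Then $a^2+b^2=1$ is the exact threshold if and only if $\lambda\geq1/2$. The same constant $1/2$ works on every tree. At the threshold, the asymptotic efficiency of least squares for estimating the ancestor is $(1-1/(2\lambda))_+$. For general offspring laws with regular tails, the threshold moves from $a+b=1$ to exactly $a^2+b^2=1$ as the immigration grows.

Our question is an instance of reconstruction on trees, which has mostly been studied for finite alphabets. The Kesten--Stigum bound is exact for the symmetric binary channel \cite{BRZ,EKPS,PP} and for nearly symmetric ones \cite{BCMR}. Mossel \cite{Mossel} showed that it is not exact in general. For large degrees, it was shown to be exact by Sly \cite{Sly} for the three-state Potts model, and by Liu and Ning \cite{LN} for binary channels up to the critical asymmetry. Two recent preprints \cite{O3,O4} treat all degrees for the three-state and the ferromagnetic four-state Potts models. We know of no earlier exact threshold for an unbounded count process. Here the posterior law is infinite-dimensional, and there is no large degree to make it Gaussian.

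We borrow three ideas. The induction on trees and a computation for binary variables come from Borgs, Chayes, Mossel and Roch \cite{BCMR}. The use of a second-order expansion to beat the Kesten--Stigum bound comes from \cite{Sly}. The recursive test for small immigration comes from \cite{Mossel}. The new step is to follow a Fisher information operator instead of the posterior law. This operator tensorizes at a division, and its spectral measure defines a binary experiment for which the computation can be done.

Sections 2 and 3 present the model and the estimation problem, and Section 4 sets up the Fisher information. The results are stated in Section 5 and proved in the remaining sections.

\section{BINAR processes}

In \eqref{model}, the thinnings are
$$a\circ X_n=\sum_{i=1}^{X_n}Y_{n,i},\qquad b\circ X_n=\sum_{i=1}^{X_n}Z_{n,i}.$$
The $Y_{n,i}$ and $Z_{n,i}$ are copies of two variables $Y$ and $Z$ in $\N=\{0,1,\dots\}$ with means $a,b\in(0,1)$. The pairs $(\veps_{2n},\veps_{2n+1})$ are identically distributed in $\N^2$. The offspring variables, the immigration pairs and $X_1$ are all independent and have finite variances. We write $\G_n=\{2^n,\dots,2^{n+1}-1\}$ for the $n$-th generation and $\X_n=(X_k)_{k\in\G_n}$.

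Let $\pi_\mu$ be the Poisson law of mean $\mu$. The \emph{Poisson BINAR process} of mean $\lambda>0$ is the case where $Y$ and $Z$ are Bernoulli, $X_1\sim\pi_\lambda$, and $\veps_{2n},\veps_{2n+1}$ are independent Poisson variables of means $\lambda(1-a)$ and $\lambda(1-b)$. Every $X_n$ then has law $\pi_\lambda$.

This process makes sense on any locally finite rooted tree $T$, see \cite{CCM}. The root $o$ has $X_o\sim\pi_\lambda$. Every other vertex $v$ carries a number $a_v\in(0,1)$. Its value $X_v$ is the binomial $a_v$-thinning of the value of its mother, plus an independent Poisson variable of mean $\lambda(1-a_v)$. We call this the \emph{Poisson model} on $T$. We denote by $A_v$ the product of the offspring means along the path from $o$ to $v$. If $T$ is finite, $\partial T$ is its set of leaves and $\X_T=(X_v)_{v\in\partial T}$.

Every finite tree is built from the one-vertex tree by two operations. The tree $aT$ is obtained by giving the root of $T$ a mother, through an edge of parameter $a$. The tree $T_1\vee T_2$ is obtained by identifying the roots of two trees, each with at least one edge.

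\section{Estimation of the ancestor}\label{sec:est}

We say that the process \emph{forgets} its ancestor if, for all $k,l\in\N$, the total variation distance between the laws of $\X_n$ given $X_1=k$ and given $X_1=l$ tends to zero. Otherwise it \emph{remembers} its ancestor. The same definition applies on any infinite tree.

We recall why a BINAR process remembers its ancestor when $s=a^2+b^2>1$. Given $X_1=l$,
$$M_n=s^{-n}\sum_{k\in\G_n}A_k\bigl(X_k-\E[X_k|X_1=0]\bigr)$$
is a martingale of mean $l$. Its increments have variance $O(s^{-n})$, because $\sum_{k\in\G_n}A_k^2=s^n$ and the means of the $X_k$ are bounded. Thus $M_n$ is bounded in $L^2$, and its laws for $l=0$ and $l=1$ cannot merge.

For the Poisson model on a finite tree, the fraction of the variance of the ancestor explained by the leaves is
$$R(T)=\frac1\lambda\Var\bigl(\E[X_o|\X_T]\bigr).$$
Let $r(T)\leq R(T)$ be the same quantity for the least squares estimator, that is, the best affine function of $\X_T$. For the Poisson BINAR process observed at generation $n$ we write $R_n$ and $r_n$. We have
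\begin{equation}\label{lin}
r(aT)=a^2r(T),\qquad
\frac{r(T_1\vee T_2)}{1-r(T_1\vee T_2)}=\frac{r(T_1)}{1-r(T_1)}+\frac{r(T_2)}{1-r(T_2)}.
\end{equation}
Indeed, adding an edge keeps the law of the leaves and multiplies their covariances with the root by $a$. Moreover $r/(1-r)=\lambda A^t\Sigma^{-1}A$, where $A=(A_v)_{v\in\partial T}$ and $\Sigma$ is the covariance matrix of $\X_T-AX_o$, which is block diagonal for $T_1\vee T_2$. By \eqref{lin}, $1/r(T)-1$ is the effective resistance between $o$ and $\partial T$ when the edge above $v$ has resistance $(1-a_v^2)/A_v^2$, as in \cite{EKPS,MP}.

For general BINAR processes we use two more notions. The immigration \emph{contains} $(c,d)$ if the law of $(\veps_2,\veps_3)$ is the convolution of $\pi_c\otimes\pi_d$ with some law on $\N^2$. This allows correlation between sisters. We also need the following hypothesis, in which $0/0=0$.

\medskip\noindent\textbf{(H)} For some $k_0$, the variable $Y$ satisfies
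$$\sum_{k\geq k_0}\frac{\bigl(\E[(Y-k)_+^2]\bigr)^2}{\Pro(Y=k)}<\infty,$$
and so does $Z$.

\medskip\noindent It holds for bounded, Poisson and negative binomial laws, and when $\Pro(Y=k)$ is of order $k^{-p}$ with $p>7$.

\section{A Fisher information approach}\label{sec:fisher}

Products of measures denote convolutions, and $\|\cdot\|_1$ is the total variation norm. Fix a generation, or the leaves of a finite tree. Let $q$ be the law of the vector counting, in each of these cells, the descendants of one parasite of the ancestor. Put $D=q-\delta_0$. If $P_0$ is the law of the observation when the ancestor is empty, then its law is $q^kP_0$ when the ancestor has $k$ parasites, and
$$P_\mu=e^{\mu D}P_0$$
when the ancestor has law $\pi_\mu$. Hence forgetting means that $\|DP_0\|_1\to0$. Since $\|D\|_1\leq2$,
\begin{equation}\label{tv}
\|DP_\mu\|_1\leq\|DP_0\|_1\leq e^{2\mu}\|DP_\mu\|_1 .
\end{equation}
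Additional independent immigration convolves $P_0$ with another law, so it preserves forgetting.

Let $P$ be a probability and $\nu$ a finite signed measure. The \emph{score} $\rho_P(\nu)$ is the density of $\nu P$ with respect to $P$. We denote by $\|\nu\|_P$ its norm in $L^2(P)$, taken to be infinite if there is no density. The mean of the score is the mass of $\nu$, and we call $\nu$ \emph{centered} if this mass is zero. If $V\sim P$ and $V'\sim P'$ are independent, integration against a function of $V+V'$ gives
\begin{equation}\label{proj}
\rho_{PP'}(\nu\nu')(V+V')=\E\bigl[\rho_P(\nu)(V)\,\rho_{P'}(\nu')(V')\,\big|\,V+V'\bigr].
\end{equation}
Taking $\nu'=\delta_0$, we see that the $L^p$ norms of a score decrease when $P$ is replaced by $PP'$. We also get
\begin{align}
\|\nu\nu'\|_{PP'}&\leq\|\nu\|_P\|\nu'\|_{P'},\label{prod}\\
\|\nu+\nu'\|^2_{PP'}&\leq\|\nu\|_P^2+\|\nu'\|_{P'}^2\qquad\text{for centered }\nu,\nu'.\label{stam}
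\end{align}
The second bound is a form of Stam's inequality \cite{Stam,Kagan}.

For a signed measure $p$ on $\N$, write $p[q]=\sum_kp(k)q^k$. Let $N$ have law $Q$ and let $V$ be a sum of $N$ independent vectors of law $q$. In the same way,
\begin{equation}\label{transport}
\rho_{Q[q]}(p[q])(V)=\E[\rho_Q(p)(N)|V].
\end{equation}
Put $z=\delta_1-\delta_0$, so that $z[q]=D$. Then $\rho_{\pi_\mu}(z^j)=(j!/\mu^j)^{1/2}\phi_j^\mu$, where the $\phi_j^\mu$ are the Charlier polynomials, orthonormal in $L^2(\pi_\mu)$. So, when $X_o\sim\pi_\mu$,
\begin{equation}\label{charlier}
\rho_{P_\mu}(D^j)=(j!/\mu^j)^{1/2}\,\E[\phi_j^\mu(X_o)|\X_T].
\end{equation}
In particular $R(T)=\lambda\|D\|_{P_\lambda}^2$. The moments of the scores \eqref{charlier} are bounded uniformly in the tree. By \eqref{tv}, the Poisson model therefore forgets its ancestor if and only if $R$ tends to zero along the generations.

The number $\|D\|^2_{P_\mu}$ is the Fisher information on the mean load of the ancestor. It obeys no closed recursion, so we also perturb the law of the progeny. For $w\in L^2(q)$, with norm $\|w\|$, let
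$$D_w=\sum_\xi w(\xi)q(\xi)(\delta_\xi-\delta_0).$$
Thus $D=D_\one$. Let $\xi_1,\dots,\xi_N$ be a Poisson sample of intensity $\mu q$. By the Mecke formula, the score of $D_w$ under $e^{\mu D}$ is the conditional expectation of $\mu^{-1}\sum_iw(\xi_i)-\langle w,\one\rangle$ given $\sum_i\xi_i$. Hence
\begin{equation}\label{mecke}
\|D_w\|^2_{e^{\mu D}}\leq\|w\|^2/\mu .
\end{equation}
The quantity that we follow along the tree is
\begin{equation}\label{defRb}
\Rb(T)=\inf_{w\in L^2(q)}\Bigl\{\lambda\|D_{\one-w}\|_{P_0}^2+\|w\|^2\Bigr\}.
\end{equation}

\section{Main results}

Two lemmas describe how $\Rb$ behaves under the operations on trees. Set
$$\kappa=\max\Bigl(\lambda,\frac1\lambda\Bigr)-1,\qquad
\eta=\frac{\lambda-\kappa/2}{1+\lambda}=\min\Bigl(\frac12,1-\frac1{2\lambda}\Bigr),\qquad
\psi(x)=\frac{x}{1-\eta x}.$$

\begin{Lem}\label{edge}
For every finite tree, $R(T)\leq\Rb(T)\leq1$ and $\Rb(aT)\leq a^2\Rb(T)$.
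\end{Lem}

\begin{Lem}\label{glue}
Let $\psi_i=\psi(\Rb(T_i))$ and $\vartheta=\kappa^2/(4(1+\lambda)^2)$. Then
$$\psi\bigl(\Rb(T_1\vee T_2)\bigr)\leq\frac{\psi_1+\psi_2}{1+\vartheta\psi_1\psi_2}.$$
\end{Lem}

The next expansion shows that, for $\lambda\leq1$, these bounds lose nothing at second order near the threshold.

\begin{Prop}\label{expansion}
Let $\lambda>0$, and let $\calK$ be a compact subset of $(0,1)^2$ on which $a^3+b^3<(a^2+b^2)^2$. There is $C$ such that, for all $(a,b)\in\calK$ and $n\geq0$,
$$\Bigl|R_{n+1}-(a^2+b^2)R_n-\Bigl(\frac1\lambda-2\Bigr)a^2b^2R_n^2\Bigr|\leq CR_n^3.$$
\end{Prop}

We can now say exactly when the Kesten--Stigum bound is the threshold.

\begin{Theo}\label{main}
Consider the Poisson BINAR process of mean $\lambda$.
\begin{enumerate}[\rm(i)]
\item If $\lambda\geq1/2$, it remembers its ancestor if and only if $a^2+b^2>1$.
\item If $\lambda<1/2$, every point of the arc $a^2+b^2=1$ has a neighbourhood on which it remembers its ancestor. It forgets its ancestor when $a^2+b^2<2\lambda$.
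\end{enumerate}
\end{Theo}

On the arc itself there are three regimes.

\begin{Theo}\label{critical}
Assume that $a^2+b^2=1$. If $\lambda>1/2$, then
$$\lim_{n\to\infty}nR_n=\frac{\lambda}{(2\lambda-1)a^2b^2}.$$
If $\lambda=1/2$, then $\sqrt nR_n$, $n\geq1$, stays between two positive constants. If $\lambda<1/2$, then $R_n$ has a positive limit. In all cases,
$$\lim_{n\to\infty}\frac{r_n}{R_n}=\Bigl(1-\frac1{2\lambda}\Bigr)_+.$$
\end{Theo}

The constant $1/2$ is not tied to binary division. Recall that the branching number $\br(T)$ of an infinite tree is the infimum of the $t>0$ for which $\inf_\Pi\sum_{v\in\Pi}t^{-|v|}=0$. Here $\Pi$ runs over the minimal sets separating the root from infinity, and $|v|$ is the generation of $v$.

\begin{Theo}\label{trees}
Let $\lambda\geq1/2$. For the Poisson model on any finite tree,
\begin{equation}\label{ekps}
R(T)\leq\sum_{v\in\partial T}A_v^2\qquad\text{and}\qquad\eta R(T)\leq r(T)\leq R(T).
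\end{equation}
On an infinite tree with $a_v=a$ for all $v$, the ancestor is remembered if $a^2\br(T)>1$ and forgotten if $a^2\br(T)<1$. If $\lambda>1/2$ and the $a_v$ are arbitrary, it is remembered if and only if the network with resistances $(1-a_v^2)/A_v^2$ is transient.
\end{Theo}

Finally we return to general offspring and immigration laws.

\begin{Theo}\label{general}
Fix the laws of $Y$ and $Z$, with $a+b>1$ and $a^2+b^2\leq1$.
\begin{enumerate}[\rm(i)]
\item There is $p_0>0$ such that the BINAR process remembers its ancestor whenever $\Pro(\veps_2+\veps_3>0)\leq p_0$.
\item Under {\bf(H)}, there is $c_0<\infty$ such that it forgets its ancestor whenever the immigration contains $(c_0,c_0)$.
\end{enumerate}
\end{Theo}

\begin{Rem}
Since forgetting is preserved by extra immigration, Theorem \ref{main}(i) holds for Bernoulli offspring and any immigration containing $((1-a)/2,(1-b)/2)$. For the same reason, the Poisson BINAR process has a critical mean $\lambda_c(a,b)$. When $a+b>1$ and $a^2+b^2\leq1$, our results give
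$$0<\lambda_c(a,b)\leq\frac{a^2+b^2}2,$$
with equality on the arc. We do not determine $\lambda_c$ inside the disc.
\end{Rem}

\begin{Rem}
By Theorem \ref{main}(ii), the first inequality in \eqref{ekps} fails for every $\lambda<1/2$, even up to a constant factor. By Theorem \ref{critical}, the constant $\eta$ in the second is optimal for $1/2\leq\lambda\leq1$.
\end{Rem}

\section{Proof of Lemma \ref{edge}}

By \eqref{stam} and \eqref{mecke}, for any centered $\nu$ and any $\mu>0$,
\begin{equation}\label{stam2}
\|\nu+D_w\|_{P_\mu}^2\leq\|\nu\|_{P_0}^2+\|w\|^2/\mu .
\end{equation}
The choice $\nu=D_{\one-w}$, $\mu=\lambda$ gives $R(T)\leq\Rb(T)$. The choice $w=\one$ in \eqref{defRb} gives $\Rb(T)\leq1$.

Let primes refer to $aT$. Then $q'=(1-a)\delta_0+aq$ and $P_0'=P_{\lambda(1-a)}$. Given $w\in L^2(q)$, put $w'(0)=0$ and $w'(\xi)=aw(\xi)$ for $\xi\neq0$. Then $\|w'\|^2\leq a^3\|w\|^2$ and
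$$D'_{\one-w'}=a\bigl(D_{\one-w}+D_{(1-a)w}\bigr).$$
By \eqref{stam2} with $\mu=\lambda(1-a)$,
$$\Rb(aT)\leq a^2\Bigl(\lambda\|D_{\one-w}\|_{P_0}^2+(1-a)\|w\|^2\Bigr)+a^3\|w\|^2 .$$
The infimum of the right-hand side over $w$ is $a^2\Rb(T)$. \qed

\section{Proof of Lemma \ref{glue}}

\noindent{\bf The spectral measure.}
Let $T$ have at least one edge. The space $L^2(q)$ is finite-dimensional. The law $P_0$ has a product of Poisson laws as a convolution factor, namely the immigration at the leaves. So $\|\nu\|_{P_0}$ is finite for every finitely supported $\nu$. Define a symmetric operator $K$ on $L^2(q)$ by
$$\langle w,Kw\rangle=\Bigl\|\sum_\xi w(\xi)q(\xi)\delta_\xi\Bigr\|_{P_0}^2=\langle w,\one\rangle^2+\|D_w\|_{P_0}^2 .$$
Let $\sigma$ be the spectral measure of $K$ at the unit vector $\one$. Since $\langle w,Kw\rangle\geq\langle w,\one\rangle^2$, the vector $\one$ is orthogonal to the kernel of $K$. The same inequality, applied to a solution of $Kw=\one$, shows that
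\begin{equation}\label{mass}
\int t^{-1}\sigma(dt)\leq1.
\end{equation}
Let $J$ be the orthogonal projection on $\one$, and put
$$G=\int\frac{\sigma(dt)}{1+\lambda t},\qquad\chi=1-(1+\lambda)G.$$
We minimize the quadratic form in \eqref{defRb} and use the formula for the inverse of a rank-one perturbation. This gives
$$1-\Rb(T)=\bigl\langle\one,(I+\lambda K-\lambda J)^{-1}\one\bigr\rangle=\frac{G}{1-\lambda G}.$$
Hence
\begin{equation}\label{Rchi}
\Rb(T)=\frac{(1+\lambda)\chi}{1+\lambda\chi},\qquad
\psi(\Rb(T))=\frac{(1+\lambda)\chi}{1+\kappa\chi/2}.
\end{equation}

Now let $T=T_1\vee T_2$. A parasite of the root has independent progenies in the two subtrees, so $q=q_1\otimes q_2$. The law $P_0$ is also a tensor product. Therefore $K=K_1\otimes K_2$, and $\sigma$ is the law of the product of two independent variables with laws $\sigma_1$ and $\sigma_2$.

\medskip\noindent{\bf A binary experiment.}
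Let $B$ be a Bernoulli variable of mean $\lambda/(1+\lambda)$. Given $B$, let $t_1$ and $t_2$ be independent. If $B=1$, then $t_i$ has law $\sigma_i$. If $B=0$, it has law $t^{-1}\sigma_i(dt)$ completed by an atom at zero, which \eqref{mass} allows. The likelihood ratio of the observation $t_i$ is $t_i$ itself, so $\Pro(B=0|t_i)=1/(1+\lambda t_i)$. Thus
$$\E[\Var(B|t_i)]=\E[B\,\Pro(B=0|t_i)]=\frac{\lambda G_i}{1+\lambda}=(1-\chi_i)\Var(B).$$
In other words, $\chi_i$ is the fraction of the variance of $B$ explained by $t_i$. The pair $(t_1,t_2)$ has likelihood ratio $t_1t_2$, so it explains the fraction $\chi$.

We compare these fractions as in \cite{BCMR}. Let $\zeta$ be $B$ standardized. It takes the values $-\sqrt\lambda$ and $1/\sqrt\lambda$, and its third moment is $\gamma=1/\sqrt\lambda-\sqrt\lambda$. Put $u=\E[\zeta|t_1]$ and $v=\E[\zeta|t_2]$. These are centered, with variances $\chi_1$ and $\chi_2$. Let $\Et$ refer to the product of the marginal laws of $t_1$ and $t_2$. Given $\zeta$, the pair has density $(1+u\zeta)(1+v\zeta)$ with respect to this product. Its unconditional density is therefore $1+uv$, and
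$$\E[\zeta|t_1,t_2]=\frac{u+v+\gamma uv}{1+uv}=u+v+\frac{uv(\gamma-u-v)}{1+uv}.$$
Note that $1+uv=0$ forces $u+v=\gamma$. Squaring and integrating, with $0/0=0$, we find
$$\chi=\chi_1+\chi_2-2\chi_1\chi_2+\Et\Bigl[u^2v^2\,\frac{(\gamma-u-v)^2}{1+uv}\Bigr].$$
We claim that $(\gamma-u-v)^2\leq(2+\kappa)(1+uv)$ on the square $[-\sqrt\lambda,1/\sqrt\lambda]^2$. The right side minus the left side is concave in each variable, so it is enough to check the corners. At the two corners with $u\neq v$, both sides vanish. At the other two, the left side equals $(1+\lambda)(1+1/\lambda)$, while $1+uv$ equals $1+\lambda$ or $1+1/\lambda$. This proves the claim, and so
$$\chi\leq\chi_1+\chi_2+\kappa\chi_1\chi_2 .$$
The last expression in \eqref{Rchi} increases with $\chi$. At $\chi_1+\chi_2+\kappa\chi_1\chi_2$, it equals $(\psi_1+\psi_2)/(1+\vartheta\psi_1\psi_2)$. \qed

\section{Proof of Proposition \ref{expansion}}

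All constants depend only on $\lambda$ and $\calK$. We may assume $n\geq1$, since $R_0=1$. Write $s=a^2+b^2$, $\phi_j=\phi_j^\lambda$ and $U_j=\E[\phi_j(X_1)|\X_n]$, so that $R_n=\E[U_1^2]$. Let $U_j^+$ be the same variable for generation $n+1$. Split $\X_{n+1}=(\X',\X'')$ into the descendants of cells $2$ and $3$, and put
$$u_j=\E[\phi_j(X_1)|\X'],\qquad v_j=\E[\phi_j(X_1)|\X''].$$
The generating function $\sum_j\phi_j(k)(\lambda^j/j!)^{1/2}t^j=(1+t)^ke^{-\lambda t}$ and the exchangeability of $(X_1,X_2)$ give $\E[\phi_j(X_1)|X_2]=a^j\phi_j(X_2)$. So the sequence $(u_j)$ has the law of $(a^jU_j)$, and $(v_j)$ has the law of $(b^jU_j)$. With the Markov property, this yields
\begin{equation}\label{crude}
a^2R_n\leq R_{n+1}\leq R_n.
\end{equation}
Let $\Delta=U_1^+-u_1-v_1$. Since $\E[U_1^+u_1]=\E[u_1^2]$ and $\E[U_1^+v_1]=\E[v_1^2]$,
\begin{equation}\label{identity}
R_{n+1}=sR_n-2\E[u_1v_1]+\E[\Delta^2].
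\end{equation}

Let $\Et$ and $\widetilde\Pro$ refer to the product of the laws of $\X'$ and $\X''$. The posterior densities of $X_1$ with respect to $\pi_\lambda$ are $h'=\sum_ju_j\phi_j$ and $h''=\sum_jv_j\phi_j$. For each value of the observation they are bounded functions. By Bayes' formula, $(\X',\X'')$ has density
\begin{equation}\label{density}
\Lambda=\langle h',h''\rangle=1+u_1v_1+S,\qquad S=\sum_{j\geq2}u_jv_j,
\end{equation}
with respect to $\widetilde\Pro$, and $\Lambda U_1^+=\langle\phi_1h',h''\rangle$. These scalar products are in $L^2(\pi_\lambda)$.

\medskip\noindent{\bf Step 1. Higher scores.}
At generation $n$, define
$$F_n=\|D\|_{P_0}^2,\qquad m_n=\int\rho_{P_0}(D)^4dP_0+\|D^2\|_{P_0}^2 .$$
By \eqref{prod} and \eqref{transport}, $\|D^j\|_{P_\lambda}^2\leq\|D^2\|_{P_0}^2(j-2)!/\lambda^{j-2}$ for $j\geq2$. Hence \eqref{charlier} gives
\begin{equation}\label{Uj}
\E[U_1^4]\leq\lambda^2m_n,\qquad\E[U_j^2]\leq\frac{\lambda^2m_n}{j(j-1)}\quad(j\geq2).
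\end{equation}
We claim that
\begin{gather}
m_{n+1}\leq(a^4+b^4)m_n+C(F_n+m_n)^2,\label{mrec}\\
m_n\leq CR_n^{1/4},\qquad F_n\leq C(R_n+m_n).\label{small}
\end{gather}

When the ancestor is empty, $\X'$ and $\X''$ are independent, with laws $P_{\lambda(1-a)}$ and $P_{\lambda(1-b)}$. Let $\rho_j'$ and $\rho_j''$ be the scores of $D^j$ under these laws. At generation $n+1$, the law $q$ becomes $(\delta_0+aD)\otimes(\delta_0+bD)$. The scores of $D$ and $D^2$ under $P_0$ become
\begin{gather*}
a\rho_1'+b\rho_1''+ab\rho_1'\rho_1'',\\
a^2\rho_2'+b^2\rho_2''+2ab\rho_1'\rho_1''+2a^2b\rho_2'\rho_1''+2ab^2\rho_1'\rho_2''+a^2b^2\rho_2'\rho_2''.
\end{gather*}
Expand the fourth power of the first and the square of the second. The terms involving only one half contribute at most $(a^4+b^4)m_n$, because convolution decreases the norms of scores. A mixed term has mean zero unless it has degree at least two in each half, and then its mean is $O((F_n+m_n)^2)$. This is \eqref{mrec}.

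For $j=1,2$, we have $\E|\rho_j'|\leq2\|DP_0\|_1\leq CR_n^{1/2}$ by \eqref{tv}. Each moment of $\rho_j'$ is bounded, by \eqref{charlier}. The Cauchy--Schwarz inequality then gives $\E|\rho_j'|^p\leq CR_n^{1/4}$ for $1\leq p\leq4$, and likewise for $\rho_j''$. Thus $m_{n+1}\leq CR_n^{1/4}$, also when $n=0$. With \eqref{crude}, this is the first bound in \eqref{small}.

For the second, write $|\nu|^2=\sum_y\nu(y)^2/P_\lambda(y)$. For $\mu\leq\lambda$ we have $P_\mu\leq e^\lambda P_\lambda$, so $|D^jP_\mu|^2\leq e^\lambda\|D^j\|^2_{P_0}$. Integrating $\partial_\mu P_\mu=DP_\mu$ over $[0,\lambda]$, we get
$$|P_\lambda-P_0|^2\leq CF_n,\qquad|DP_0|^2\leq2|DP_\lambda|^2+Cm_n\leq C(R_n+m_n).$$
The set $\Omega=\{P_\lambda>2P_0\}$ satisfies $P_0(\Omega)\leq4|P_\lambda-P_0|^2$. Splitting the sum that defines $F_n$ according to $\Omega$,
$$F_n\leq2|DP_0|^2+\sqrt{m_nP_0(\Omega)}\leq C(R_n+m_n)+C\sqrt{m_nF_n}.$$
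This proves \eqref{small}.

\medskip\noindent{\bf Step 2. The bound $m_n\leq CR_n^2$.}
By \eqref{density} and \eqref{Uj},
\begin{equation}\label{cross}
\E[u_1v_1]=\sum_{j\geq1}(ab)^{j+1}\E[U_1U_j]^2=a^2b^2R_n^2+O(R_nm_n).
\end{equation}
So \eqref{identity} and \eqref{small} give $R_{n+1}\geq(s-CR_n^{1/4})R_n$. This has the following consequence.

\smallskip
$(*)$ \emph{If $0\leq y_n\leq C$, and $y_{n+1}\leq(a^3+b^3)y_n+CR_n^2$ whenever $R_n$ is below a fixed positive constant, then $y_n\leq C'R_n^2$ for all $n\geq1$.}

\smallskip\noindent
Indeed, since $a^3+b^3<s^2$ on $\calK$, there are $\epsilon>0$ and $\theta<1$ such that $R_n\leq\epsilon$ implies $y_{n+1}/R_{n+1}^2\leq\theta y_n/R_n^2+C$. If $R_n>\epsilon$, then $y_{n+1}/R_{n+1}^2$ is bounded by \eqref{crude}, and so is $y_1/R_1^2$.

By \eqref{mrec} and \eqref{small}, $m_{n+1}\leq(a^4+b^4+CR_n^{1/4})m_n+CR_n^2$. Hence $(*)$ gives $m_n\leq CR_n^2$.

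\medskip\noindent{\bf Step 3. The term $\E[\Delta^2]$.}
Write $R=R_n$ and $W=u_1v_1$. The three-term relation
$$\phi_1\phi_j=\sqrt{j+1}\,\phi_{j+1}+j\lambda^{-1/2}\phi_j+\sqrt j\,\phi_{j-1}$$
gives $\Lambda\Delta=\lambda^{-1/2}W+\Gamma$, where $\Gamma=\Gamma_1+\Gamma_2-(u_1+v_1)S$ and
\begin{align*}
\Gamma_1&=(\sqrt2u_2-u_1^2)v_1+(\sqrt2v_2-v_1^2)u_1,\\
\Gamma_2&=\sum_{j\geq2}\Bigl(\sqrt{j+1}\,(u_{j+1}v_j+u_jv_{j+1})+j\lambda^{-1/2}u_jv_j\Bigr).
\end{align*}
In this step, $L^p$ norms are taken under $\widetilde\Pro$. By independence, \eqref{Uj} and Step 2,
$$\|u_1\|_4+\|v_1\|_4\leq CR^{1/2},\quad\|W\|_4\leq CR,\quad\|\Gamma_1\|_2\leq CR^{3/2},\quad\|\Gamma_2\|_2+\|S\|_2\leq CR^2.$$
Let $\calE=\{|W|\leq1/4,\,|S|\leq1/4\}$. Markov's inequality gives $\widetilde\Pro(\calE^c)\leq CR^4$. H\"older's inequality then gives $\Pro(\calE^c)=\Et[\Lambda;\calE^c]\leq CR^4$. Since $\E[\Delta^4]\leq CR^2$, we obtain $\E[\Delta^2;\calE^c]\leq CR^3$.

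On $\calE$ we have $S^4\leq S^2$, so
$$\Et[(u_1+v_1)^2S^2;\calE]\leq\|u_1+v_1\|_4^2\|S\|_2\leq CR^3 .$$
Hence $\Et[\Gamma^2;\calE]\leq CR^3$. On $\calE$ we also have $|1/\Lambda-1|\leq2|\Lambda-1|\leq1$, and $\Et[W^2|\Lambda-1|]\leq CR^3$. Therefore
\begin{align*}
\E[\Delta^2;\calE]&=\Et\bigl[(\lambda^{-1/2}W+\Gamma)^2/\Lambda;\calE\bigr]\\
&=\lambda^{-1}\Et[W^2;\calE]+2\lambda^{-1/2}\Et[W\Gamma;\calE]+O(R^3).
\end{align*}
We may replace $\Gamma$ by $\Gamma_1$, since $\Et|W\Gamma_2|\leq CR^3$ and $\Et|W(u_1+v_1)S|\leq CR^{7/2}$. We may then drop $\calE$, since $\Et[W^2;\calE^c]\leq CR^4$. With $\tau_n=\E[\sqrt2U_1U_2-U_1^3]$, this leaves
\begin{equation}\label{Delta}
\E[\Delta^2]=\lambda^{-1}a^2b^2R^2+2\lambda^{-1/2}a^2b^2(a+b)R\tau_n+O(R^3).
\end{equation}

\medskip\noindent{\bf Step 4. The bound $|\tau_n|\leq CR_n^2$.}
Step 2 already gives $|\tau_n|\leq CR^{3/2}$, so $\E[\Delta^2]\leq CR^2$. By the Cauchy--Schwarz inequality,
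\begin{align*}
\E[U_1^+U_2^+]&=\E[(u_1+v_1)U_2^+]+O(R^2)=\E[u_1u_2]+\E[v_1v_2]+O(R^2),\\
\E[(U_1^+)^3]&=\E[(u_1+v_1)^3]+O(R^2)=\E[u_1^3]+\E[v_1^3]+O(R^2).
\end{align*}
The last equality uses $\E[u_1^2v_1]=\Et[(\Lambda-1)u_1^2v_1]=O(R^{5/2})$ and its symmetric version. Hence $\tau_{n+1}=(a^3+b^3)\tau_n+O(R_n^2)$, and $(*)$ gives $|\tau_n|\leq CR_n^2$. Inserting \eqref{cross} and \eqref{Delta} in \eqref{identity} ends the proof. \qed

\section{Proof of Theorem \ref{main}}

(i) The case $a^2+b^2>1$ was treated in Section \ref{sec:est}. Let $a^2+b^2\leq1$. Extra immigration preserves forgetting, so we may take $\lambda=1/2$. Then $\psi(x)=x$ and $\vartheta=1/9$. The function $(x+y)/(1+xy/9)$ increases in each variable on $[0,1]^2$. Let $\Rb_n$ be the value of $\Rb$ for generation $n$. Lemmas \ref{edge} and \ref{glue} give
$$\Rb_{n+1}\leq\frac{\Rb_n}{1+a^2b^2\Rb_n^2/9}.$$
Thus $\Rb_{n+1}^{-2}\geq\Rb_n^{-2}+2a^2b^2/9$, and
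\begin{equation}\label{rate}
R_n\leq\bigl(1+2a^2b^2n/9\bigr)^{-1/2}\longrightarrow0 .
\end{equation}

(ii) Let $\lambda<1/2$. A point of the arc has a compact neighbourhood $\calK$ to which Proposition \ref{expansion} applies. So there are $g>0$ and $\epsilon\in(0,1)$ such that, on $\calK$,
$$R_n\leq\epsilon\quad\Longrightarrow\quad R_{n+1}\geq(a^2+b^2+gR_n)R_n .$$
Let $\theta$ be the minimum of $a^2$ on $\calK$, and let $(a,b)\in\calK$ satisfy $a^2+b^2\geq1-g\theta\epsilon$. If $R_n>\epsilon$, then $R_{n+1}\geq\theta\epsilon$ by \eqref{crude}. If $\theta\epsilon\leq R_n\leq\epsilon$, then $R_{n+1}\geq R_n$. By induction $R_n\geq\theta\epsilon$ for all $n$, and the ancestor is remembered.

Finally, $2\lambda x\leq\psi(x)\leq x$ on $[0,1]$ when $\lambda<1/2$. The two lemmas give $2\lambda\Rb_{n+1}\leq(a^2+b^2)\Rb_n$, so $R_n\to0$ if $a^2+b^2<2\lambda$. \qed

\section{Proof of Theorem \ref{critical}}

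By \eqref{lin}, $r_n$ decreases to zero and $r_{n+1}=r_n-2a^2b^2r_n^2+O(r_n^3)$. Hence $nr_n\to1/(2a^2b^2)$. If $\lambda\geq1/2$, then $R_n>0$ and $R_n\to0$, by \eqref{crude} and Theorem \ref{main}. For $\lambda>1/2$, Proposition \ref{expansion} gives
$$\frac1{R_{n+1}}-\frac1{R_n}\longrightarrow\Bigl(2-\frac1\lambda\Bigr)a^2b^2 .$$
For $\lambda=1/2$, it shows that $R_{n+1}^{-2}-R_n^{-2}$ is bounded, which gives the lower bound matching \eqref{rate}. For $\lambda<1/2$, the nonincreasing sequence $R_n$ does not tend to zero, by Theorem \ref{main}(ii). The limit of $r_n/R_n$ follows in each case. \qed

\section{Proof of Theorem \ref{trees}}

Here $\eta\geq0$, so $\psi$ is increasing and superadditive on $[0,1]$. Lemma \ref{glue} and the bound $\Rb\leq1$ give $\Rb(T_1\vee T_2)\leq\Rb(T_1)+\Rb(T_2)$. With Lemma \ref{edge}, the first inequality in \eqref{ekps} follows by induction on the tree.

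Next, $\eta\psi(x)=\eta x/(1-\eta x)$. The two lemmas therefore show that $\eta\Rb$ satisfies the relations \eqref{lin} with $\leq$ in place of equality. On the one-vertex tree, $\eta\Rb\leq1=r$. By induction, $\eta R\leq\eta\Rb\leq r$.

Let $T$ be infinite, and let $T_n$ be the union of the paths from the root to generation $n$. The network is transient if and only if $r(T_n)$ does not tend to zero. So transience implies that the ancestor is remembered, and the converse holds when $\eta>0$. If $a_v=a$ for all $v$, the conductances are proportional to $a^{2|v|}$. By Lyons \cite{Lyons}, such a network is transient when $a^2\br(T)>1$. If $a^2\br(T)<1$, there are separating sets $\Pi$ with $\sum_{v\in\Pi}a^{2|v|}$ arbitrarily small. For large $n$, the Markov property and \eqref{ekps} bound $R(T_n)$ by this sum. \qed

\section{Proof of Theorem \ref{general}}

\noindent{\bf Proof of Theorem \ref{general}, first part.}
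Let $N_\ell$ be the number of cells of $\G_\ell$ that contain descendants of a given parasite of the ancestor. As $a+b>1$, its progeny survives with a probability $2\theta>0$. Theorem 4.1 of Bansaye \cite{Bansaye} states that $N_\ell\to\infty$ almost surely on survival. Its assumptions hold because the variances are finite and $\Pro(Y=Z=0)>0$. So we can fix $\ell$ such that a binomial variable with parameters $N_\ell$ and $\theta$ is at least $2$ with probability at least $\theta$.

Observe generation $j\ell$, and call one of its cells good if it is not empty. Going backwards by steps of $\ell$ generations, call a cell good if at least two of its descendants $\ell$ generations later are good. Let $g_j(k)$ be the probability that the ancestor is good given $X_1=k$. It is nondecreasing in $k$, and $g_j(1)\geq\theta$ by induction on $j$. On the other hand, $g_0(0)=0$ and
$$g_{j+1}(0)\leq2^\ell p_0+4^\ell g_j(0)^2 .$$
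For $p_0=\theta8^{-\ell}/4$, induction gives $g_j(0)\leq2^{\ell+1}p_0\leq\theta/2$. The ancestor is therefore remembered. \qed

\medskip\noindent{\bf Proof of Theorem \ref{general}, second part.}
Let $f$ and $g$ be the laws of $Y$ and $Z$. For a large number $c$, define the compound Poisson laws
$$Q'=\pi_c\exp\bigl(c\,g(0)(f-\delta_0)\bigr),\qquad Q''=\pi_c\exp\bigl(c\,f(0)(g-\delta_0)\bigr).$$
It is enough to prove forgetting for the auxiliary process with immigration law $(\pi_cQ')\otimes(\pi_cQ'')$. To see this, take the immigration law $\pi_{3c}\otimes\pi_{3c}$ and $X_1\sim\pi_c$. Split the immigrants of each cell into three independent groups of law $\pi_c$, and count the parasites of the ancestor as its third group. The parasites of a third group with $Z=0<Y$ send to the first daughter a number of offspring with law $\exp(c\,g(0)(f-\delta_0))$. Those with $Y=0<Z$ feed the second daughter in the same way, independently. So the law of $\X_n$ has the auxiliary $P_0$ as a convolution factor. By \eqref{tv}, we may then take $c_0=3c$.

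Taylor's formula gives
$$x:=f-\delta_0=az+f_2z^2+z^3\nu,\qquad f_2=\E\binom Y2,\quad\nu(k)=\E\Bigl[\binom{Y-k-1}2;Y>k\Bigr].$$
By {\bf(H)}, $\nu$ is the sum of a polynomial in $z$ and of $\nu_0=\sum_kw(k)f(k)(\delta_k-\delta_0)$ for some $w\in L^2(f)$. By the computation behind \eqref{mecke}, both $z$ and $\nu_0$ have norm $O(c^{-1/2})$ with respect to any fixed convolution root of $Q'$. With \eqref{prod}, every polynomial $p$ in $z$ and $\nu$ therefore satisfies
\begin{equation}\label{mult}
\|p\|_{Q'}\leq|p(\N)|+o(1).
\end{equation}
From here on, $o(1)$ refers to $c\to\infty$ and is uniform in $n$. The same statements hold for $y:=g-\delta_0$ and $Q''$, with $g_2=\E\binom Z2$.

Consider the auxiliary process at generation $n$. For a signed measure $p$ on $\N$, let $|p|_n^\circ$, $|p|_n$, $|p|_n'$ and $|p|_n''$ be the norms of $p[q]$ with respect to $P_0$, $P_c$, $Q'[q]P_c$ and $Q''[q]P_c$. Note that $|p|_0=\|p\|_{\pi_c}$. By \eqref{prod} and \eqref{transport},
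\begin{equation}\label{rules}
|p|_n'\leq|p|_n\leq|p|_n^\circ,\qquad|p\,\tilde p|_n'\leq|p|_n\|\tilde p\|_{Q'},
\end{equation}
and likewise for $|\cdot|_n''$. For centered $p$, apply \eqref{stam} to $tp[q]$ and $(1-t)p[q]$ and optimize in $t$. This gives
\begin{equation}\label{scalar}
|p|_n^{-2}\geq(|p|_n^\circ)^{-2}+|p|_0^{-2}.
\end{equation}

At generation $n+1$, the law $P_0$ becomes $(Q'[q]P_c)\otimes(Q''[q]P_c)$, and $D$ becomes $x+y+xy$. Here $x^iy^j$ stands for $x^i[q]\otimes y^j[q]$, whose norm is $|x^i|_n'|y^j|_n''$. The positive powers of $x$, those of $y$, and the mixed monomials span three orthogonal spaces. Since $x$ is the product of $z$ and a measure of mass $a$, \eqref{mult} and \eqref{rules} give
\begin{equation}\label{powers}
|x^i|_n'\leq(a^i+o(1))|z^i|_n,\qquad|y^i|_n''\leq(b^i+o(1))|z^i|_n\qquad(i\leq3).
\end{equation}

We now correct $z$ by a quadratic term. For $h=z+\beta z^2$,
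$$x+\beta x^2=ah+\alpha_1z^2+z^3p_1,\qquad y+\beta y^2=bh+\alpha_2z^2+z^3p_2,$$
where $\alpha_1=f_2-\beta a(1-a)$ and $\alpha_2=g_2-\beta b(1-b)$. The norms $\|p_1\|_{Q'}$ and $\|p_2\|_{Q''}$ stay bounded, by \eqref{mult}. Choose $\beta$ so that $a\alpha_1+b\alpha_2=0$. Then choose $B_2,B_3\geq1$ such that
$$\sqrt{a^4+b^4}\,B_2+8<B_2,\qquad\sqrt{a^6+b^6}\,B_3+12B_2<B_3 .$$
Let $\omega_n=(n+c/2)^{-1/2}$. We prove by induction that, for $c$ large enough,
\begin{equation}\label{induction}
|h|_n\leq\omega_n,\qquad|z^2|_n\leq B_2\omega_n^2,\qquad|z^3|_n\leq B_3\omega_n^3 .
\end{equation}
For $n=0$ this holds because the $z^j$ are orthogonal, with $|z^j|_0^2=j!/c^j$. Assume \eqref{induction} at generation $n$. Then $|z|_n\leq2\omega_n$. Expanding the square and the cube of $x+y+xy$ and using \eqref{powers},
\begin{align*}
|z^2|_{n+1}^\circ&\leq\bigl(\sqrt{a^4+b^4}\,B_2+8+o(1)\bigr)\omega_n^2,\\
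|z^3|_{n+1}^\circ&\leq\bigl(\sqrt{a^6+b^6}\,B_3+12B_2+o(1)\bigr)\omega_n^3 .
\end{align*}
Since $\omega_{n+1}/\omega_n=1+o(1)$, the last two bounds in \eqref{induction} pass to $n+1$. For the first one, orthogonality and \eqref{rules} give
$$(|h|_{n+1}^\circ)^2\leq|ah+\alpha_1z^2|_n^2+|bh+\alpha_2z^2|_n^2+C\omega_n^4\leq\omega_n^2+C'\omega_n^4 .$$
The second inequality holds because the cross terms cancel and $a^2+b^2\leq1$. The constants depend neither on $n$ nor on large $c$. By \eqref{scalar},
$$|h|_{n+1}^{-2}\geq\omega_n^{-2}-C'+c/2\geq\omega_{n+1}^{-2}$$
as soon as $c\geq2C'+2$. This proves \eqref{induction}. Hence $\|DP_c\|_1\leq|z|_n\to0$, and the ancestor is forgotten by \eqref{tv}. \qed

\end{document}
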